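# Lower Bounds for All Semidefinite Relaxations of Dense Constraint Satisfaction Problems and Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large a semidefinite relaxation must be to approximate a dense problem within a small additive error $\epsilon$. As usual, the feasible region may not depend on the instance. For $\Delta$-dense constraint satisfaction problems of arity $k$ over a domain of size $q$, let $\tau=k^2\log q/(\Delta\epsilon^2)$. Once the number of variables exceeds a constant times $\tau$, every relaxation has size $q^{\Omega(\tau)}$, and $\Theta(\tau)$ rounds of the Sherali-Adams or Lasserre hierarchy are necessary and sufficient. For locally dense instances, $k^2$ becomes $k^3$. For $\Delta$-dense assignment problems on $n$ elements, with $\Delta\le 1/2$ and $k/(\Delta\epsilon)\le n^{0.49}$, the size must be $n^{\Omega(k^2\log n/(\Delta\epsilon)^2)}$. These bounds use no complexity assumption. For fixed $k$ and $q$, we also construct a linear program of size $n^{O(1)}2^{O(1/(\Delta\epsilon^2))}$, which matches the first bound.

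**Keywords** extended formulations, Sherali-Adams hierarchy, lower bounds, dense instances, locally dense instances, assignment problems

## 1 Introduction

An instance of Max-$k$-CSP attaches payoffs to $k$-tuples of $n$ variables and asks for values in a domain of size $q$ that maximize the average payoff. In the maximum assignment problem (Max-$k$-AP), the values must form a permutation. An instance is $\Delta$-dense if no tuple carries more than $1/\Delta$ times its uniform share of the weight. Dense Max-$k$-CSP over a fixed domain has a polynomial-time approximation scheme [3], and dense Max-$k$-AP has a quasi-polynomial one [2].

Yoshida and Zhou [19] obtained both schemes from the Sherali-Adams hierarchy. They reach additive error $\epsilon$ with $O(k^24^k\log q/(\Delta\epsilon^2))$ rounds for dense and locally dense Max-$k$-CSP. For dense Max-$k$-AP they use $O_k(\log n/(\Delta\epsilon)^2)$ rounds, up to a rounding loss that vanishes as $n$ grows. Their method also covers bisection constraints and Maximum Hypergraph Isomorphism.

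This paper determines which of these factors are needed, and how much can be gained by replacing the hierarchy with a different relaxation.

### 1.1 Relaxations beyond hierarchies

We use the standard model of extended formulations [5, 8, 14]. A relaxation is a linear or semidefinite program (LP or SDP) whose feasible region is chosen in advance, so that the instance determines only the objective function. The region need not be symmetric, local or efficiently constructible. The Sherali-Adams and Lasserre relaxations are examples.

### 1.2 Our results

All errors are additive, all instances may be weighted, and $\epsilon$ is below an absolute constant. We begin with Max-$k$-CSP.

**Theorem 1 (Informal version of Theorems 5 and 9)** *Let $\tau=k^2\log q/(\Delta\epsilon^2)$, and let $n$ be at least a large constant times $\tau$. Every SDP relaxation of $\Delta$-dense Max-$k$-CSP with error $\epsilon$ has size $q^{\Omega(\tau)}$. The number of Sherali-Adams or Lasserre rounds needed is $\Theta(\tau)$. The same holds for $\Delta$-locally dense instances with $k^3$ in place of $k^2$.*

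The hidden constants are absolute, so the number of rounds is determined in all four parameters at once. In the dense case, the factor $4^k$ is the only slack in the bound of [19].

The dependence on $\epsilon$ persists for metric cut problems.

**Theorem 2 (Informal version of Theorem 8)** *Let $n$ be even and at least a large constant times $1/\epsilon^2$. Max-Cut and Max-Bisection on $n$-point metrics with distances in $[1,2]$ require SDP relaxations of size $2^{\Omega(1/\epsilon^2)}$.*

For assignment problems, the quasi-polynomial size and the quadratic dependence on $1/\Delta$ are both unavoidable.

**Theorem 3 (Informal version of Theorems 6 and 7)** *Let $n$ be large. If $\Delta\le1/2$ and $k/(\Delta\epsilon)\le n^{0.49}$, then $\Delta$-dense Max-$k$-AP requires SDP relaxations of size $n^{\Omega(k^2\log n/(\Delta\epsilon)^2)}$. If $n$ is a power of two and $\epsilon\ge n^{-0.49}$, then Maximum Graph Isomorphism with all weights in $[1,2]$ requires size $n^{\Omega(\log n/\epsilon^2)}$.*

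Such graphs are both dense and metric. Hence no SDP improves the exponent of the isomorphism algorithms in [19] by more than a constant factor.

#### 1.2.1 A smaller linear program

For a fixed domain, the Sherali-Adams relaxation has size $n^{\Theta(\tau)}$ when $n$ is large, whereas our lower bound is $2^{\Omega(\tau)}$. Here the hierarchy can be improved.

**Theorem 4 (Informal version of Theorem 10)** *For fixed $k$ and $q$, Max-$k$-CSP on $\Delta$-dense or $\Delta$-locally dense instances has an LP relaxation with error $\epsilon$ and size $n^{O(1)}2^{O(1/(\Delta\epsilon^2))}$.*

Thus the size bound of Theorem 1 is optimal, up to a constant in the exponent and a polynomial in $n$, when $k$ and $q$ are fixed. The hierarchy itself shows that it is optimal when $n\le q^{O(1)}$. We do not determine the optimal size in all remaining regimes.

### 1.3 Proof overview

We start with a bounded-degree Not-All-Equal formula over whose solutions linear functions are exponentially hard for SDPs to optimize. We replace its clauses by a random quadratic penalty. Each new "test" bit multiplies a random signed sum of up to about $N$ terms, one per clause, and a term vanishes if its clause is violated. At its best value, the test bit earns the absolute value of a random walk. Violated clauses shorten the walk. This produces a relative gap of $1/\sqrt N$, where plain duplication of variables would give $1/N$.

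The penalty is only approximately equal to its expectation, and small entrywise errors can destroy a lower bound on positive semidefinite rank. However, the penalty is the same for all instances. Its error is therefore a matrix with identical rows, which costs at most one in the rank.

We arrange the bits in blocks of size about $\log q$ so that each pair of blocks carries at most one monomial. This has two uses. First, a $k$-tuple contains about $k^2$ pairs, so a graph of blocks with density $\Delta/k^2$ yields a $\Delta$-dense instance of arity $k$. Second, a single monomial factors as a product of two edge weights, as graph isomorphism requires.

### 1.4 Comparison to previous works

For dense CSPs, Manurangsi and Raghavendra [15] proved Lasserre gaps of ratio $q^{1/i}$ after $\tilde\Omega_k(i)$ rounds, leaving the dependence on $k$ unspecified. They also removed the exponential factor from the conditioning lemma of [19], and the dense case of Theorem 9 is essentially theirs. O'Donnell and Schramm [16] showed that $\ell$ Sherali-Adams rounds cannot certify a Max-Cut value below $1/2+\Omega(1/\ell)$. Jain, Koehler and Risteski [11] showed that the rate of correlation rounding is optimal. For graph isomorphism, Pikhurko and Verbitsky [17] proved that Weisfeiler-Leman dimension $\Omega(\log n)$ is needed at constant error. These results concern particular hierarchies or rounding methods. Ours apply to every SDP.

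Under the Exponential Time Hypothesis, Aaronson, Impagliazzo and Moshkovitz [1] proved a running-time lower bound for free games with $1/\epsilon$ in the exponent. Golowich [9] raised this to nearly $1/\epsilon^2$ for a range of vanishing $\epsilon$. His reduction also uses blocks and random signs to gain a square root. Our penalty is a sparse form of the random embedding of $\ell_2$ into $\ell_1$. Embeddings of this kind were used for hardness of matrix norms in [4]. Encoding bits as translations within vertex classes goes back to Cai, Fürer and Immerman [7], and random signs between classes appear in [17].

For sparse CSPs, the size lower bounds of [8, 13, 14] were recently strengthened by Kothari and Lin [12], and [20] gives bounds of the form $\exp(\Omega(n))$. Our starting point, Lemma 3, is a bound of this kind. We claim no novelty for it, but we include a short proof of the exact form we need. Duplicating the variables of such sparse instances gives only $2^{\Omega(1/\epsilon)}$ for dense ones.

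### 1.5 Organization

Section 2 fixes the model. Section 3 constructs hard quadratic functions, and Section 4 encodes them as dense instances. Section 5 derives the main lower bounds. Sections 6 and 7 contain two deferred proofs. Section 8 treats cuts and bisections, and Section 9 proves the upper bounds.

## 2 Preliminaries

Logarithms have base two, $[t]=\{1,\dots,t\}$, and $V$ is a set of size $n$.

*Constraint satisfaction problems:* We follow the definitions of [19]. An instance $\mathcal I$ over a domain $D$ of size $q$ has a distribution $\omega$ on $V^k$ and payoffs $P_S:D^k\to[0,1]$. The value of $\alpha:V\to D$ is $\mathbf{val}(\mathcal I,\alpha)=\mathbf E_{S\sim\omega}P_S(\alpha(S))$, and $\mathbf{opt}(\mathcal I)$ is the largest value. The instance is *$\Delta$-dense* if $\omega\le 1/(\Delta n^k)$. Writing $d_i$ for the $i$-th marginal of $\omega$, it is *$\Delta$-locally dense* if
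$$\Delta\,\omega(v_1,\dots,v_k)\le n^{-(k-1)}\sum_{i=1}^k d_i(v_i)\quad\text{for all }v_1,\dots,v_k .$$
In Max-Cut and Max-Bisection, the value is the fraction of the total weight that is cut.

*Assignment problems:* An instance of Max-$k$-AP is a distribution $\omega$ on $V^k\times V^k$. A permutation $\pi$ has value $n^k\sum_{U\in V^k}\omega(U,\pi(U))$. The instance is $\Delta$-dense if $\omega\le1/(\Delta n^{2k})$. In Maximum Graph Isomorphism we are given symmetric weights $G$ and $H$, and $\pi$ has value $n^{-2}\sum_{u\ne v}G(u,v)H(\pi u,\pi v)$.

*Relaxations:* Fix a class of instances with a common set of solutions. An *SDP relaxation of size $r$* consists of:

- an affine slice $\mathcal P$ of the cone of $r\times r$ positive semidefinite (PSD) matrices;
- a point $X_\alpha\in\mathcal P$ for each solution $\alpha$;
- an affine function $F_{\mathcal I}$ for each instance, with $F_{\mathcal I}(X_\alpha)=\mathbf{val}(\mathcal I,\alpha)$.

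It has *error at most $\epsilon$* if $\sup_{\mathcal P}F_{\mathcal I}\le\mathbf{opt}(\mathcal I)+\epsilon$ for all $\mathcal I$. LP relaxations are the case of diagonal matrices.

The $\ell$-round Sherali-Adams relaxation has a distribution over the assignments to each set of at most $\ell$ variables, with consistent marginals. The $\ell$-round Lasserre relaxation is at least as strong. Its matrix is indexed by the assignments to at most $\ell$ variables, so its size is at most $(enq/\ell)^\ell$ for $\ell\le n$.

*Hard families:* The *PSD rank* of a nonnegative matrix $M$ is the least $r$ for which $M(i,j)=\operatorname{tr}(A_iB_j)$ with $r\times r$ PSD matrices $A_i,B_j$. It is subadditive and does not increase on passing to a submatrix.

**Definition 1** A finite family $\mathcal F$ of real functions on a finite set is *$(\gamma,R)$-hard* if there are numbers $\theta_f\ge\max f+\gamma$ such that the matrix $(\theta_f-f(x))_{f,x}$ has PSD rank at least $R+1$.

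A problem *encodes $\mathcal F$ at scale $\lambda>0$* if it has instances $\mathcal I_f$ and solutions $\alpha_x$ such that, for some numbers $\mu_f$,
$$\mathbf{val}(\mathcal I_f,\alpha_x)=\lambda f(x)+\mu_f,\qquad \mathbf{opt}(\mathcal I_f)=\lambda\max f+\mu_f .$$

The following is the usual factorization argument [5, 14].

**Lemma 1** *If a problem encodes a $(\gamma,R)$-hard family at scale $\lambda$, then each of its SDP relaxations with error at most $\lambda\gamma$ has size at least $R$.*

*Proof* Take a relaxation of size $r$, and restrict the cone to its smallest face containing $\mathcal P$. Slater's condition then holds. The affine function $\lambda\theta_f+\mu_f-F_{\mathcal I_f}(X)$ is nonnegative on $\mathcal P$. By duality, it equals $\operatorname{tr}(Y_fX)+y_f$ on $\mathcal P$, with $Y_f\succeq0$ and $y_f\ge0$. Substituting $X=X_{\alpha_x}$ shows that $(\theta_f-f(x))$ has PSD rank at most $r+1$. ∎

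We also need the lower bound for random parity equations. Write $z^S=\prod_{i\in S}z_i$.

**Lemma 2 ([10, 18])** *There is $\eta>0$ with the following property. Choose $200s$ equations $z^e=\sigma_e$ on $z\in\{\pm1\}^s$, with independent uniform triples $e$ and signs $\sigma_e$. With probability $1-o(1)$, there is a linear functional $\tilde{\mathbf E}$ on functions of $z$ such that $\tilde{\mathbf E}1=1$, $|\tilde{\mathbf E}z^S|\le1$ for all $S$, $\tilde{\mathbf E}z^e=\sigma_e$ for every equation, and $\tilde{\mathbf E}p^2\ge0$ whenever $\deg p\le\eta s$.*

Here the usual pseudo-expectation has been extended by zero to monomials of higher degree.

## 3 Hard families of quadratic functions

A Not-All-Equal (NAE) clause consists of three $\pm1$-valued literals on distinct variables, and it is violated when they are all equal. Let $\operatorname{viol}(w)$ count the clauses that $w$ violates. We prove the next lemma in Section 6.

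**Lemma 3** *There is an integer $B$ such that the following holds for all large $s$. There are an NAE formula $\Psi$, a number $m\ge s$, and a family $\mathcal G$ of linear forms with coefficients in $\{0,\pm1\}$, such that:*

1. *$\Psi$ has at most $Bs$ variables and at most $Bs$ clauses, and each variable is in at most $B$ clauses;*
2. *$g(w)\le m/4+2\operatorname{viol}(w)$ for all $g\in\mathcal G$ and all assignments $w$;*
3. *the matrix $(3m/4-g(w))$, indexed by $g\in\mathcal G$ and the satisfying assignments $w$, has PSD rank at least $2^{s-2}$.*

**Definition 2** Consider $t$ blocks of $L$ bits $x_{i,a}\in\{\pm1\}$, where $i\in[t]$ and $a\in[L]$. A *$(t,L)$-pattern* is a simple graph $([t],E)$ in which each edge $\{i,j\}$ carries one monomial $\chi_{ij}$ of the form $x_{i,a}x_{j,a'}$, $x_{i,a}$ or $x_{j,a'}$. The pattern *supports* the functions
$$f=\sum_{\{i,j\}\in E}f_{ij}\chi_{ij},\qquad f_{ij}\in[-1,1].$$

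Such a function is multilinear, so its maximum over $[-1,1]^{tL}$ is attained on $\{\pm1\}^{tL}$.

**Lemma 4** *There are an integer $C_0$ and a constant $c_0>0$ with the following property. For all positive integers $L,N,t$ with $t\ge C_0LN$, some $(t,L)$-pattern of maximum degree at most $C_0LN$ supports a $(c_0tL\sqrt N,\,2^{c_0tL})$-hard family.*

*Proof* Let $K=(200B)^2$, $u=\lfloor t/(6BK)\rfloor$ and $s=Lu$. If $C_0$ is large, then $u\ge LN$ and $s$ is large. Take $\Psi$, $m$ and $\mathcal G$ from Lemma 3.

*Blocks and groups.* Color the variables greedily with $2B+1$ colors so that the variables of each clause get different colors. Cut each color class into *variable blocks* of size $L$, allowing one smaller block per color. There are at most $Bu+2B+1\le Ku$ variable blocks, and each meets at most $BL$ clauses.

Next color the clauses greedily with $3BL$ colors so that clauses meeting a common block get different colors. Cut each color class in the same way into *groups* of size at most $LN$. The number of groups is at most $Bu/N+3BL\le4Bu/N$.

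*The penalty.* For each group, create $KN$ *test blocks*, and denote the bits of test block $j$ by $z_{j,1},\dots,z_{j,L}$. For each test block $j$ and each clause in its group, independently choose a uniform index $a\in[L]$ and a uniform ordered pair $(l,l')$ of distinct literals of the clause. Form the term $z_{j,a}(l-l')/2$. Let $T(w,z)$ be the sum of all these terms, and let
$$\Phi(w)=\max_zT(w,z).$$
Thus $\Phi(w)$ is the sum of the absolute values of the coefficients of the test bits.

Fix $w$. For a violated clause, $(l-l')/2=0$. For a satisfied clause, it is uniform on $\{-1,0,1\}$. Suppose $h$ clauses of a group are satisfied. Then the coefficient of each test bit of that group is distributed as a sum $S_h$ of $h$ independent steps, where a step is $+1$ or $-1$ with probability $1/(3L)$ each and is $0$ otherwise.

The law of $S_h$ is symmetric and unimodal, since that of a step is. For $h\le LN$ its variance is at most $2N/3$. By Chebyshev's inequality, the at most $5\sqrt N$ integers in $(-2\sqrt N,2\sqrt N)$ carry mass at least $5/6$. Hence $\Pr[S_h=0]\ge1/(6\sqrt N)$, and
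$$\mathbf E|S_{h+1}|-\mathbf E|S_h|=\frac2{3L}\Pr[S_h=0]\ge\frac1{9L\sqrt N}.$$
All satisfying assignments give $\mathbf E\Phi(w)$ the same value $\Phi_0$. Put $\beta=K\sqrt N/18$. Each group has $KNL$ test bits, so every $w$ satisfies
$$\mathbf E\Phi(w)\le\Phi_0-2\beta\operatorname{viol}(w).\tag{1}$$

There are at most $KNBs$ independent choices, and changing one of them changes $\Phi(w)$ by at most $2$. Put $\zeta=2Bs\sqrt{KN}$. McDiarmid's inequality gives
$$\Pr[|\Phi(w)-\mathbf E\Phi(w)|>\zeta]\le2e^{-2Bs}.$$
There are at most $2^{Bs}$ assignments, so we can fix the choices to ensure
$$|\Phi(w)-\mathbf E\Phi(w)|\le\zeta\quad\text{for all }w.\tag{2}$$

*Hardness.* For $g\in\mathcal G$, define $f_g(w,z)=T(w,z)+\beta g(w)$. By (1), (2) and part 2 of Lemma 3,
$$\max f_g\le\Phi_0+\zeta+\beta m/4 .$$
Let $\theta=\Phi_0-\zeta+3\beta m/4$. Then
$$\theta-\max f_g\ge\beta m/2-2\zeta\ge\big(K/36-4B\sqrt K\big)s\sqrt N\ge s\sqrt N .$$
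For a satisfying $w$, let $z(w)$ maximize $T(w,\cdot)$. This choice does not depend on $g$, and
$$\beta\big(3m/4-g(w)\big)=\big[\theta-f_g(w,z(w))\big]+\big[\Phi(w)-\Phi_0+\zeta\big].$$
The second bracket is nonnegative by (2) and does not depend on $g$, so it has PSD rank at most one. The first bracket therefore has PSD rank at least $2^{s-2}-1\ge2^{s/2}+1$. Since $s\ge tL/(12BK)$, the family has the claimed hardness with $c_0=1/(24BK)$.

*The pattern.* A variable block meets at most one clause of each group, and it meets that clause in one variable. So $T$ has at most one monomial between any two blocks, with coefficient $\pm1/2$. In the resulting graph, variable blocks have degree at most $BKLN$ and test blocks have degree at most $2LN$.

To represent $\beta g$, add $Ku$ spare blocks. Join each variable block to $KLN$ of them so that every spare block has degree at most $KLN$. A subgraph of a $KLN$-regular bipartite graph with sides of size $Ku$ does this. Allocate $KN$ of these edges to each variable $w_v$. Give each allocated edge the monomial $w_v$ and the coefficient $\beta g_v/(KN)\in[-1,1]$, where $g_v$ is the coefficient of $w_v$ in $g$. Discard unallocated edges.

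We have used at most $Ku+4BKu+Ku\le t$ blocks, and all degrees are at most $2BKLN\le C_0LN$. Pad with unused bits and blocks. ∎

## 4 From patterns to dense instances

In this section, $\mathcal F$ is a finite family supported by a $(t,L)$-pattern of maximum degree at most $p$.

### 4.1 Constraint satisfaction problems

**Lemma 5** *Suppose $k\ge2$, $\Delta\le1$, $2k^2p\le t\le3k^2p/\Delta$, $n\ge t$ and $q\ge2^L$. Then $\Delta$-dense Max-$k$-CSP encodes $\mathcal F$ at scale $1/(96tp)$.*

*Proof* Partition $V$ into classes $V_1,\dots,V_t$ of size $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$. These sizes lie in $[n/(2t),2n/t]$. Fix a surjection $D\to\{\pm1\}^L$, and read values as strings of bits. Call two variables *adjacent* if their classes are adjacent in the pattern.

For an edge $\{i,j\}$ with $i<j$, sample a tuple as follows. Choose uniform $u\in V_i$ and $v\in V_j$, and put them in a uniform ordered pair of distinct positions. Fill the other positions uniformly, conditioned on no other pair of positions holding adjacent variables. For every $u$ and $v$, this condition has probability at least $1-\binom k2\cdot2p/t\ge1/2$. Give the tuple the payoff
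$$\tfrac12\big(1+f_{ij}\chi_{ij}(\alpha(u),\alpha(v))\big).$$
This is well defined, because the tuple determines its only adjacent pair of positions.

Let $\omega_0$ be the sum of these distributions over all edges, each multiplied by $1/(48tp)$. Its total mass is at most one, and
$$\omega_0(S)\le\frac1{48tp}\Big(\frac{2t}n\Big)^2\frac{2}{k^2}\cdot\frac2{n^{k-2}}=\frac t{3k^2p\,n^k}\le\frac1{\Delta n^k}.$$
Increase $\omega_0$ to a probability distribution $\omega\le1/(\Delta n^k)$. Multiply the payoff of each $S$ in the support of $\omega$ by $\omega_0(S)/\omega(S)$, so that new tuples have payoff zero. If $\bar x_{i,a}$ is the average of the $a$-th bit of $\alpha$ over $V_i$, then
$$\mathbf{val}(\mathcal I_f,\alpha)=\frac{|E|+f(\bar x)}{96tp}.\tag{3}$$
Multilinearity gives $f(\bar x)\le\max f$. Every $x\in\{\pm1\}^{tL}$ arises from an assignment $\alpha_x$ that is constant on each class. ∎

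### 4.2 Assignment problems

**Lemma 6** *Suppose $k\ge2$, $\Delta\le1/2$, $t=2k^2p\ge1/\Delta$ and $n\ge t2^L$. Then $\Delta$-dense Max-$k$-AP encodes $\mathcal F$ at scale $1/(192\Delta tp)$.*

*Proof* Apply Lemma 5 with density $1$ and $D=\{\pm1\}^L$. The resulting instance $\mathcal I_f$ has the uniform distribution on $V^k$ and some payoffs $P_U$.

Identify each class with a cyclic group, and fix a surjection $\phi_i:V_i\to D$. Put $\phi(u,w)=\phi_i(w-u)$ if $u,w\in V_i$, and define $\phi$ arbitrarily on other pairs. Let
$$\Omega(U,W)=\frac1{2\Delta}P_U\big(\phi(u_1,w_1),\dots,\phi(u_k,w_k)\big)$$
if $u_1$ and $w_1$ lie in the same class, and let $\Omega(U,W)=0$ otherwise. Its average $\bar\Omega$ is at most $\frac1{2\Delta}\cdot\frac2t\le1$. Hence $\omega=n^{-2k}(\Omega+1-\bar\Omega)$ is a distribution. It is $\Delta$-dense because $1/(2\Delta)+1\le1/\Delta$.

For a permutation $\pi$, let $\alpha_\pi(u)=\phi(u,\pi u)$. The value of $\pi$ is at most
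$$1-\bar\Omega+\frac{\mathbf{val}(\mathcal I_f,\alpha_\pi)}{2\Delta},$$
with equality if $\pi$ preserves the classes. Cyclic shifts within the classes realize every $\alpha_x$. ∎

### 4.3 Graph isomorphism

For graph isomorphism, the weights themselves must keep each vertex in its class. We use the following matrix, which is constructed in Section 7.

**Lemma 7** *For all large $t$, there is a symmetric $t\times t$ matrix $R$, with zero diagonal and entries $\pm1$ elsewhere, that has the following property. If a map $\phi:[t]\to[t]$ moves $h$ points, then $R_{\phi(i)\phi(j)}\ne R_{ij}$ for at least $ht/20$ unordered pairs $\{i,j\}$.*

**Lemma 8** *Let $\kappa=1/120$. If $t$ is large and $t2^L$ divides $n$, then Maximum Graph Isomorphism with weights in $[1,2]$ encodes $\mathcal F$ at scale $\kappa^2/(8t^2)$.*

*Proof* Let $V=[t]\times\{\pm1\}^L\times[n/(t2^L)]$. The first coordinate of a vertex $u$ is its class, and we write $\xi(u)$ for the second. For $u\in V_i$ and $v\in V_j$, put
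$$G_0(u,v)=R_{ij}+\kappa\chi_{ij}(\xi(u),\xi(v)),\qquad H_0(u,v)=R_{ij}+\kappa f_{ij}\chi_{ij}(\xi(u),\xi(v)).$$
The second summands are omitted if $\{i,j\}\notin E$. Off the diagonal, the instance has weights $G=3/2+G_0/4$ and $H=3/2+H_0/4$. Up to a term independent of $\pi$, its value is $Z(\pi)/16$, where
$$Z(\pi)=\mathbf E_{u,v\in V}\,G_0(u,v)H_0(\pi u,\pi v).$$

Suppose $\pi$ moves a fraction $\delta$ of the vertices out of their classes. Each class loses as many vertices as it gains. So some class-preserving permutation $\pi'$ agrees with $\pi$ on all the other vertices.

Let $Z_0$ be the part of $Z$ coming from products of two entries of $R$. Choose $u_i\in V_i$ independently and uniformly, and let $\phi(i)$ be the class of $\pi u_i$. This map moves $\delta t$ points in expectation. Lemma 7 gives
$$Z_0(\pi)=t^{-2}\,\mathbf E\sum_{i\ne j}R_{ij}R_{\phi(i)\phi(j)}\le1-\frac1t-\frac\delta{10}=Z_0(\pi')-\frac\delta{10}.$$
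Each pair $(u,v)$ contributes at most $3\kappa$ in absolute value to the average $Z-Z_0$. Passing from $\pi$ to $\pi'$ affects at most a fraction $2\delta$ of the pairs, so this average changes by at most $12\kappa\delta=\delta/10$. Therefore $Z(\pi)\le Z(\pi')$.

Now let $\pi$ preserve the classes, and put $\bar x_{i,a}=\mathbf E_{u\in V_i}\xi_a(u)\xi_a(\pi u)$. The terms linear in $\kappa$ vanish, since every monomial has mean zero. Thus
$$Z(\pi)=1-\frac1t+\frac{2\kappa^2}{t^2}f(\bar x).$$
Again $f(\bar x)\le\max f$. Each $x\in\{\pm1\}^{tL}$ is realized by multiplying $\xi(u)$ coordinatewise by $(x_{i,a})_{a\in[L]}$ for all $u\in V_i$. ∎

## 5 Putting things together

In Theorems 5–8, $C$, $c$ and $\epsilon_0$ are suitable positive absolute constants, and $0<\epsilon\le\epsilon_0$.

**Theorem 5** *Let $k,q\ge2$ and $0<\Delta\le1$. Put $\tau=k^2\log q/(\Delta\epsilon^2)$, and let $n\ge C\tau$. Every SDP relaxation of $\Delta$-dense Max-$k$-CSP with error at most $\epsilon$ has size at least $q^{c\tau}$. The Sherali-Adams and Lasserre relaxations need at least $c\tau$ rounds to achieve this error. The same holds for $\Delta$-locally dense instances with $\tau=k^3\log q/(\Delta\epsilon^2)$.*

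*Proof* Set
$$L=\lfloor\log q\rfloor,\quad N=\Big\lfloor\Big(\frac{c_0}{96C_0\epsilon}\Big)^2\Big\rfloor,\quad p=C_0LN,\quad t=\Big\lceil\frac{2k^2p}\Delta\Big\rceil=\Theta(\tau).$$
Encode the family of Lemma 4 using Lemma 5. The product of the scale and the gap is $c_0/(96C_0\sqrt N)\ge\epsilon$. By Lemma 1, the size is at least $2^{c_0tL}=q^{\Omega(\tau)}$.

For the number of rounds, regard the maximization of $f\in\mathcal F$ as a problem on $t$ variables over $\{\pm1\}^L$. Its $\ell$-round Lasserre relaxation has size at most $(et2^L/\ell)^\ell$. This is less than $2^{c_0tL}$ if $\ell\le c't$, for a small absolute constant $c'$. By Lemma 1, some $f$ then has a feasible point of value greater than $\max f+c_0tL\sqrt N$. Let every variable of $V_i$ copy the value of block $i$. This gives an $\ell$-round solution for $\mathcal I_f$, and the calculation in (3) shows that its value exceeds $\mathbf{opt}(\mathcal I_f)+\epsilon$.

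For local density, use the above instances with density $2\Delta/k\le1$ and error $2\epsilon$. Let $\omega'$ be the average of $\omega$ and the uniform distribution. Multiply each payoff by $\omega(S)/(2\omega'(S))$, which halves all values. We have $\omega'\le k/(2\Delta n^k)$, and every marginal of $\omega'$ is at least $1/(2n)$ everywhere. So $\omega'$ is $\Delta$-locally dense. ∎

**Theorem 6** *Let $n\ge C$, $k\ge2$, $0<\Delta\le1/2$ and $k/(\Delta\epsilon)\le n^{0.49}$. Every SDP relaxation of $\Delta$-dense Max-$k$-AP with error at most $\epsilon$ has size at least $n^{ck^2\log n/(\Delta\epsilon)^2}$.*

*Proof* Set
$$L=\lfloor0.01\log n\rfloor,\quad N=\Big\lfloor\Big(\frac{c_0}{192C_0\Delta\epsilon}\Big)^2\Big\rfloor,\quad p=C_0LN,\quad t=2k^2p.$$
Then $t\ge N\ge1/\Delta$ and $t2^L=O(n^{0.99}\log n)\le n$. Lemmas 4, 6 and 1 give size at least $2^{c_0tL}$ for error up to $c_0/(192C_0\Delta\sqrt N)\ge\epsilon$. Finally, $tL=\Theta(k^2\log^2n/(\Delta\epsilon)^2)$. ∎

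**Theorem 7** *Let $n\ge C$ be a power of two, and let $\epsilon\ge n^{-0.49}$. Every SDP relaxation of Maximum Graph Isomorphism with weights in $[1,2]$ and error at most $\epsilon$ has size at least $n^{c\log n/\epsilon^2}$.*

*Proof* Set $L=\lfloor0.01\log n\rfloor$ and $N=\lfloor(\kappa^2c_0/(16C_0\epsilon))^2\rfloor$. Let $t$ be the power of two in $[C_0LN,2C_0LN)$. Then $t$ is large, and $t2^L$ is a power of two that is at most $n$, so it divides $n$. Lemmas 4, 8 and 1 give size at least $2^{c_0tL}$ for error up to
$$\frac{\kappa^2c_0L\sqrt N}{8t}\ge\frac{\kappa^2c_0}{16C_0\sqrt N}\ge\epsilon .$$
Here $tL=\Theta(\log^2n/\epsilon^2)$. ∎

For assignment problems, $\ell$ rounds of either hierarchy have size $n^{O(\ell)}$. So the exponents in Theorems 6 and 7 are also lower bounds on the number of rounds, up to constant factors.

## 6 Proof of Lemma 3

*The equations.* Take the random system of Lemma 2, with $m_0=200s$ equations. By Hoeffding's inequality and a union bound, with high probability $|\sum_e\sigma_ez^e|\le m_0/8$ for all $z$.

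An equation shares a variable with at most $1800$ others in expectation. Delete those that do so with more than $10^6$ others. By Markov's inequality, with probability at least $1/2$ we delete at most $m_0/16$ equations. We obtain a system of bounded degree with $m\ge15m_0/16$ equations and $|\sum_e\sigma_ez^e|\le m/4$. Hence
$$h(z)=\frac34-\frac1m\sum_e\sigma_ez^e\in[0,1],\qquad\tilde{\mathbf E}h=-\frac14 .$$

Choose a constant integer $b$ such that $\rho=b^{-1/4}$ satisfies $\rho^\eta\le1/16$. For $x\in(\{\pm1\}^b)^s$ and $y\in[b]^s$, let
$$M(x,y)=h(x_{1,y_1},\dots,x_{s,y_s}).$$

*Claim* The matrix $M$ has PSD rank at least $2^{s-2}$.

*Proof* Let $M(x,y)=\operatorname{tr}(F(x)G(y))$ be a factorization of minimum size $r$. We first rescale it, in the spirit of [6]. By minimality, the convex hull of the $F(x)$ contains a nonsingular matrix. Choose one of maximum determinant, and change basis to make it the identity. First-order optimality gives $\operatorname{tr}F(x)\le r$, and $M\le1$ gives $\operatorname{tr}G(y)\le1$.

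For a matrix-valued function, let $\|\cdot\|$ be the root mean square of the Frobenius norm over uniform arguments. We construct PSD-valued functions $F_i(y_1,\dots,y_i,x_{i+1},\dots,x_s)$ with $r\times r$ blocks $F_i[S,T]$, indexed by $S,T\subseteq[i]$. They will satisfy $\|F_i\|\le2^ir$ and
$$\mathbf E_{x_1,\dots,x_i}\big[F(x)\mid x_{j,y_j}=z_j\text{ for }j\le i\big]=\sum_{S,T\subseteq[i]}\rho^{|S|+|T|}z^Sz^TF_i[S,T].\tag{4}$$

Start with $F_0=F$. Given $F_{i-1}$, let $A_0=\mathbf E_{x_i}F_{i-1}$ and $A_1=\mathbf E_{x_i}[x_{i,y_i}F_{i-1}]$. The conditional mean of $F_{i-1}$ given $x_{i,y_i}=z_i$ is $A_0+z_iA_1\succeq0$. Jensen's inequality gives $\|A_0\|\le\|F_{i-1}\|$. Bessel's inequality, averaged over $y_i$, gives $\|A_1\|\le\rho^2\|F_{i-1}\|$.

Define symmetric matrices $U,W$ by $U\pm W=(A_0\pm A_1)^{1/2}$, and set
$$F_i=\begin{pmatrix}U\\ W/\rho\end{pmatrix}\begin{pmatrix}U& W/\rho\end{pmatrix}.$$
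The second block row and column correspond to sets containing $i$. Since $(U+z_iW)^2=A_0+z_iA_1$, equation (4) follows.

To bound the norm, note that $A_0=U^2+W^2$ and $A_1=UW+WU$. Let $v$ be a unit eigenvector of $W$ with eigenvalue $\lambda$. Since $U\pm W\succeq0$, we have $v^\top Uv\ge|\lambda|$, and so $|v^\top A_1v|\ge2\lambda^2$. Summing squares over an eigenbasis gives $\|W^2\|_F\le\|A_1\|_F/2$, as in the Powers–Størmer inequality. Therefore
$$\|F_i\|=\|U^2+W^2/\rho^2\|\le\|A_0\|+\frac{\|A_1\|}{2\rho^2}\le2\|F_{i-1}\|.$$

Now put $Q_{S,T}=\mathbf E_y\operatorname{tr}(G(y)F_s(y)[S,T])$. The matrix $Q$ is PSD, and $|Q_{S,T}|\le2^sr$. By (4),
$$h(z)=\sum_{S,T}\rho^{|S|+|T|}Q_{S,T}z^Sz^T .$$
The terms with $|S|,|T|\le\eta s$ form a sum of squares of polynomials of degree at most $\eta s$. Applying $\tilde{\mathbf E}$ and bounding the other terms one by one yields
$$-\tfrac14\ge-4^s\rho^{\eta s}2^sr\ge-2^{-s}r .\qquad∎$$

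*The formula.* The variables of $\Psi$ include all bits $x_{i,a}$. For every equation $e=\{i,j,l\}$ and every $(a,a',a'')\in[b]^3$, add a variable $w_{e,a,a',a''}$ that is required to equal $x_{i,a}x_{j,a'}x_{l,a''}$.

This requirement forbids four antipodal pairs of assignments to four variables. Forbidding one pair says that four literals $l_1,\dots,l_4$ are not all equal. That holds exactly when, for some value of a fresh variable $o$, both $\mathrm{NAE}(l_1,l_2,o)$ and $\mathrm{NAE}(-o,l_3,l_4)$ hold. So each requirement becomes eight clauses. Part 1 of the lemma follows because $b$ and the degrees of the system are bounded.

For $y\in[b]^s$, let
$$g_y(w)=\sum_{e=\{i,j,l\}}\sigma_e\,w_{e,y_i,y_j,y_l}.$$
If all requirements hold, then $g_y(w)\le m/4$. Each failed requirement changes $g_y$ by at most $2$ and violates a clause of its own. This proves part 2.

Finally, every $x$ extends to a satisfying assignment $w$, and then $3m/4-g_y(w)=mM(x,y)$. Part 3 follows from the claim. ∎

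## 7 Proof of Lemma 7

Choose the entries of $R$ above the diagonal independently and uniformly. Fix a map $\phi$ that moves $h\ge1$ points. At least $h(t-1)/2$ pairs contain a moved point, and at most $h/2$ of these are mapped to themselves. So at least $h(t-2)/2$ pairs $e$ satisfy $\phi(e)\ne e$.

A pair that is mapped to a single point always disagrees with its image, since the diagonal of $R$ is zero. For each other pair with $\phi(e)\ne e$, draw an arc from $e$ to $\phi(e)$. This digraph has no loops and has out-degree at most one. Deleting one arc from each cycle keeps at least half of the arcs and leaves a forest. Along the arcs of a forest, the events $R_e\ne R_{\phi(e)}$ are independent and have probability $1/2$.

For $t\ge10$, the number of disagreements therefore dominates a binomial variable with at least $ht/5$ fair trials. By Hoeffding's inequality, it is below $ht/20$ with probability at most $e^{-ht/40}$. At most $t^{2h}$ maps move $h$ points, and $\sum_{h\ge1}(t^2e^{-t/40})^h<1$ for large $t$. ∎

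## 8 Metric Max-Cut and Max-Bisection

Symmetric weights in $[1,2]$ on pairs of distinct points always form a metric.

**Theorem 8** *Let $n\ge C/\epsilon^2$ be even. Every SDP relaxation of Max-Cut, or of Max-Bisection, with weights in $[1,2]$ and error at most $\epsilon$ has size at least $2^{c/\epsilon^2}$.*

*Proof* Apply Lemma 4 with $L=1$, $N=\lfloor(c_0/(48C_0\epsilon))^2\rfloor$ and $t=C_0N$. Add $t$ new bits, and multiply the linear part of each $f$ by their average. This gives a quadratic form $F(y)=\sum_{i<j}A_{ij}y_iy_j$ on $2t$ bits, where $A$ is symmetric, has zero diagonal, and satisfies $|A_{ij}|\le1$. It restricts to $f$ when all new bits are $1$. It is affine in their average and invariant under $y\mapsto-y$, so $\max F=\max f$.

Let $M=\lfloor n/(4t)\rfloor$. For each $i\in[2t]$, take $2M$ vertices $u$ with label $i(u)=i$, half with sign $\sigma_u=1$ and half with sign $\sigma_u=-1$. The remaining vertices get $\sigma_u=0$ and arbitrary labels. Give the pair $\{u,v\}$ the weight
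$$\tfrac32-\tfrac12\sigma_u\sigma_vA_{i(u)i(v)}.$$
The total weight is $\frac32\binom n2$. A cut $\alpha\in\{\pm1\}^V$ has weight
$$\frac38\Big(n^2-\Big(\sum_u\alpha_u\Big)^2\Big)+M^2F(\bar y),\qquad\text{where }\bar y_i=\frac1{2M}\sum_{i(u)=i}\sigma_u\alpha_u .$$
This is at most $3n^2/8+M^2\max f$. Every $y\in\{\pm1\}^{2t}$ is realized by a bisection: set $\alpha_u=\sigma_uy_{i(u)}$ where $\sigma_u\ne0$, and split the remaining vertices evenly.

So both problems encode the family at scale $M^2/(\frac32\binom n2)\ge1/(48t^2)$. Lemma 1 gives size at least $2^{c_0t}$ for error up to $c_0/(48C_0\sqrt N)\ge\epsilon$. ∎

## 9 Matching upper bounds

### 9.1 The number of rounds

The following proof is the conditioning argument of [19, 15], arranged so that it also covers local density.

**Theorem 9** *Let $\tau$ be as in Theorem 5, in the dense or the locally dense case. Then $\lceil\tau\rceil+k$ Sherali-Adams rounds have error at most $\epsilon$.*

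*Proof* Let $\ell=\lceil\tau\rceil$, fix a feasible point, and write $x_v$ for its local random variables. Choose a uniform $j\in\{0,\dots,\ell-1\}$ and a uniform $U\in V^j$. With $H$ denoting entropy, the conditional total correlation of $S=(v_1,\dots,v_k)$ is
$$\mathrm{TC}(S\mid U)=\sum_{r=1}^k\Big(H(x_{v_r}\mid x_U)-H(x_{v_r}\mid x_U,x_{v_1},\dots,x_{v_{r-1}})\Big)\ge0 .$$
It does not depend on the order of $S$.

Suppose the coordinates of $S$ are independent and all but one of them are uniform. Put the exceptional coordinate last. For fixed $j$, the $r$-th term has expectation $h_j-h_{j+r-1}$, where $h_j\in[0,\log q]$ is the mean entropy of $x_{v_r}$ given $j$ uniformly chosen variables. Averaging over $j$ and telescoping gives $\mathbf E\,\mathrm{TC}\le k^2\log q/(2\ell)$.

A $\Delta$-dense $\omega$ is at most $1/\Delta$ times one such distribution. A $\Delta$-locally dense $\omega$ is at most $1/\Delta$ times a sum of $k$ of them. In both cases, $\mathbf E\,\mathrm{TC}\le\epsilon^2$ for $S\sim\omega$.

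Now sample $x_U$, which preserves the objective in expectation, and then round all variables independently. Removing repeated variables from $S$ only lowers $\mathrm{TC}$. By the inequalities of Pinsker and Jensen, the expected loss is at most $\epsilon$. ∎

### 9.2 The size

We keep only those Sherali-Adams variables that are needed to compare two pairwise independent samples. This is an LP counterpart of the exhaustive sampling of [3].

**Theorem 10** *Fix $k,q\ge2$, and let $\epsilon,\Delta\in(0,1]$. There is an LP relaxation of size $n^{k+4}2^{O_{k,q}(1/(\Delta\epsilon^2))}$ with error at most $\epsilon$ on all $\Delta$-dense and all $\Delta$-locally dense instances of Max-$k$-CSP.*

*Proof* Let $t=\lceil16k^4(2q)^k/(\Delta\epsilon^2)\rceil$. If $n\le t$, use the exact LP of size $q^n$. Otherwise, take a prime $p\in[n,2n]$ and a surjection $\psi:\mathbb F_p\to V$. Let $\mathcal U$ be the multiset of the $p^2$ tuples $(\psi(a+jb))_{j\in[t]}$ with $a,b\in\mathbb F_p$. The entries of a uniform $U\in\mathcal U$ are pairwise independent, with a common law $\nu\ge1/(2n)$.

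For all $U,U'\in\mathcal U$ and $S\in V^k$, the LP has a distribution over the assignments to $U\cup U'\cup S$. Any two of these must agree on their common variables. The size is at most $p^4n^kq^{2t+k}$.

To round a feasible point, choose $U$, sample $x_U$, and draw each variable independently from its law given $x_U$. In the analysis, we draw a fresh value $y_r$ for each position $r$ of a tuple. This matters only for tuples with a repeated variable, whose weight is at most $k^3/(2\Delta n)\le\epsilon/2$.

Either density condition lets us write $\omega=\sum_{i=1}^k\omega_i$ with $0\le\omega_i\le(2^k/\Delta)\nu_i$. Here $\nu_i$ is a product distribution with law $\nu$ in every coordinate except possibly the $i$-th. By symmetry, consider $i=k$, and put $Q_S=P_S\,\omega_k(S)/\nu_k(S)$ on the support of $\nu_k$. Then
$$\mathbf E_{S\sim\nu_k}\max Q_S^2\le2^k/\Delta.\tag{5}$$
For $S=(v_1,\dots,v_k)\sim\nu_k$, define
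$$J_r=\mathbf E\,Q_S(y_1,\dots,y_r,x_{v_{r+1}},\dots,x_{v_k}).$$
Then $J_0$ is the contribution of $\omega_k$ to the LP value, and $J_{k-1}=J_k$ is its contribution after rounding.

Fix $1\le r<k$ and all coordinates of $S$ except $v_r$. For $\beta\in D^{k-1}$, let $\phi_\beta(v)$ be the value of $Q_S$ when $v_r=v$, position $r$ holds $x_v$, and the other positions hold $\beta$. Let $e_\beta(U)$ be the average of $\phi_\beta$ over the entries of $U$. For independent $U,U'\in\mathcal U$, pairwise independence and the consistency of the marginals give
$$\mathbf E\big(e_\beta(U)-e_\beta(U')\big)^2=\frac2t\Big(\mathbf E\phi_\beta(v)^2-\mathbf E\phi_\beta(v)\phi_\beta(v')\Big)\le\frac2t\mathbf E\phi_\beta(v)^2,$$
where $v,v'\sim\nu$ are independent. Let $Z=\max_\beta|e_\beta(U)-e_\beta(U')|$. Summing over $\beta$, averaging over the fixed coordinates and using (5), we get $\mathbf EZ^2\le(2q)^k/(\Delta t)$.

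We may draw $v_r$ as a uniform entry of $U'$. Let $Y=(y_1,\dots,y_{r-1},x_{v_{r+1}},\dots,x_{v_k})$. For fixed $U$ and $U'$, let $\bar e_\beta=\mathbf E[e_\beta(U')\mid x_U]$. Then
$$J_{r-1}=\mathbf E\,e_Y(U'),\qquad J_r=\mathbf E\,\bar e_Y,$$
where the second identity holds because $y_r$ is independent of $Y$ given $x_U$. Each $e_\beta(U)$ is a function of $x_U$, so both quantities are within $\mathbf EZ$ of $\mathbf E\,e_Y(U)$.

Summing over $r$ and $i$, the total loss is at most
$$2k^2\sqrt{\frac{(2q)^k}{\Delta t}}+\frac\epsilon2\le\epsilon .\qquad∎$$

## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. In: Proc. CCC (2014)
2. Arora, S., Frieze, A., Kaplan, H.: A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Mathematical Programming 92(1), 1–36 (2002)
3. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. Journal of Computer and System Sciences 58(1), 193–210 (1999)
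4. Bhattiprolu, V., Ghosh, M., Guruswami, V., Lee, E., Tulsiani, M.: Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. In: Proc. SODA (2019)
5. Braun, G., Pokutta, S., Zink, D.: Affine reductions for LPs and SDPs. arXiv:1410.8816
6. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Mathematical Programming 153 (2015)
7. Cai, J.-Y., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12(4), 389–410 (1992)
8. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. arXiv:1309.0563
9. Golowich, N.: The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136
10. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259, 613–622 (2001)
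11. Jain, V., Koehler, F., Risteski, A.: Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In: Proc. STOC (2019)
12. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300
13. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704
14. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. arXiv:1411.6317
15. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. arXiv:1607.02986
16. O'Donnell, R., Schramm, T.: Sherali-Adams strikes back. arXiv:1812.09967
17. Pikhurko, O., Verbitsky, O.: Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574
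18. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. FOCS, pp. 593–602 (2008)
19. Yoshida, Y., Zhou, Y.: Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. Preliminary version in Proc. ITCS (2014)
20. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578
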